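\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,dsfont}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathds{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\>{\rangle}
\def\<{\langle}

\begin{document}

\title{Ranking quantum dichotomies in a single shot}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider transformations between finite-dimensional pairs of quantum states in which the second state, assumed invertible, is mapped exactly and the first approximately. For many copies the relative entropy ranks all such pairs: a pair of strictly higher rank can be turned into one of lower rank with vanishing error. We ask how good a ranking can be for a single copy, and we find the exact worst-case answer. Any $N\geq2$ pairs can be ordered so that each is convertible into every later one with fidelity at least $1/(4\cos^2\frac{\pi}{N+2})$, and this constant is optimal. We also determine the optimal error in trace distance, which is $(\sqrt5-1)/2$ for two pairs and $1/\sqrt2$ for three. The best guarantee that one number can give for all pairs at once is fidelity $1/4$, or trace distance $4/5$, and each is attained by a hypothesis testing divergence. For any two pairs, the optimal fidelities in the two directions sum to at least one. The proofs combine a one-shot achievability bound for non-commuting states with ideas from the theory of nontransitive dice. The same bound gives an achievable error exponent for many copies, which is exact when the initial states commute and the first target state is pure.
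\end{abstract}

\section{Introduction}

A preorder can be described by a single real function only if any two of its elements are comparable. In thermodynamics this is the comparison hypothesis of Lieb and Yngvason, and its failure away from equilibrium is the obstacle to defining a unique entropy there~\cite{LY99,LY13}. The preorders of statistics are far from total. Two \emph{dichotomies}, that is, two pairs of probability distributions, are comparable in the sense of Blackwell~\cite{blackwell} only if their relative Lorenz curves do not cross~\cite{renes}, and already for ordinary majorization comparable pairs are rare in high dimension~\cite{cunden}. For \emph{quantum dichotomies}, which are pairs of density matrices, even ordered Lorenz curves do not guarantee an exact transformation~\cite{HJRW,BG17}.

The picture is much simpler asymptotically. Following Matsumoto~\cite{matsumoto10}, Buscemi, Sutter and Tomamichel~\cite{BST} considered channels that transform the second state of a dichotomy exactly and the first approximately. They showed that many copies of one dichotomy can be turned into as many copies of another, with exponentially small error, if the relative entropy strictly decreases, and that the error tends to one if it strictly increases (see also Wang and Wilde~\cite{WW}). In this sense one number ranks all quantum dichotomies. Later work has refined the asymptotics, giving higher-order rates for commuting targets~\cite{LB}, bounds on error exponents~\cite{wilde22} and the strong converse exponent~\cite{BY}.

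Two relaxations enter this result, namely many copies and a nonzero error. In this paper we keep only the second. \emph{Can quantum dichotomies be ranked so that a single copy of each is approximately convertible into everything of lower rank, with an error that does not depend on the dimension? If so, what is the smallest such error?}

For families of $N$ finite-dimensional dichotomies with invertible second states, the optimal worst-case guarantees turn out to be the following. Each row is optimized separately, and the fidelity is the squared one.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|cccc}
 & $N=2$ & $N=3$ & general $N$ & all dichotomies\\ \hline
fidelity & $\frac12$ & $\frac{3-\sqrt5}{2}$ & $\big(4\cos^2\frac{\pi}{N+2}\big)^{-1}$ & $\frac14$\\
trace distance & $\frac{\sqrt5-1}{2}$ & $\frac1{\sqrt2}$ & Eq.~\eqref{eq:constants} & $\frac45$
\end{tabular}
\end{center}
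The last column is attained by ranking with the hypothesis testing divergences $D_h^{1/2}$ and $D_h^{3/5}$, respectively. No additive quantity gives a nontrivial guarantee. The second row is a quantum phenomenon, since for commuting states trace distance $1/2$ can always be achieved.

The idea behind these results is to attach to each dichotomy a \emph{random} number, its hypothesis testing divergence at a uniformly random error level. We show that the optimal fidelity is at least the probability that the number of the initial dichotomy exceeds an independent draw of the number of the target. Dichotomies can thus be compared like dice, and the obstruction to ranking them is that dice can beat each other in a cycle~\cite{ST}. The extremal cycles of independent random variables were determined in~\cite{usiskin,bogdanov,komisarski}. The constants in the first row, and the use of two-point distributions to find them, come from that literature. The second row requires an extension to a nonlinear winning probability. We give one self-contained proof for both.

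The closest earlier one-shot results are the sufficient condition of~\cite[Lemma~3.3]{BST} and the tight relation between the smooth max-divergence and hypothesis testing found by Regula, Lami and Datta~\cite{RLD}. The achievability of fidelity $1/4$ can be derived from the latter and the test-and-prepare channel of the former. Such arguments use one point of each Lorenz curve, whereas our bounds for finite $N$ use the entire curves.

Section~\ref{sec:prelim} fixes notation. In Section~\ref{sec:conditions} we prove the achievability bound, Theorem~\ref{th:oneshot}. Section~\ref{sec:ranking} contains the main results: Theorem~\ref{th:N} on finite families, Theorem~\ref{th:single} on ranking by one number, and Theorem~\ref{th:two} on the trade-off between the two directions of a transformation. Section~\ref{sec:exponent} returns to many copies and treats error exponents. We apply the results to athermality in Section~\ref{sec:app} and list open questions in Section~\ref{sec:discussion}.

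\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

All Hilbert spaces are finite-dimensional and $\log$ is to base $2$. We write $T(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$ and $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. A \emph{test} is an operator $0\le Q\le\id$. A \emph{dichotomy} is a pair $A=(\rho_A,\sigma_A)$ of states on the same space. As in~\cite{BST}, we always assume that $\sigma_A$ is invertible. For a divergence $D$ we abbreviate $D(\rho_A\|\sigma_A)$ to $D(A)$.

Given dichotomies $A$ and $B$, we call a quantum channel $\cE$ \emph{admissible} if $\cE(\sigma_A)=\sigma_B$. These channels form a nonempty compact convex set, and we define
\begin{align}
F(A\to B):=\max_{\cE}F\big(\cE(\rho_A),\rho_B\big),\qquad
T(A\to B):=\min_{\cE}T\big(\cE(\rho_A),\rho_B\big),
\end{align}
where $\cE$ ranges over that set. We will use the variational formulas
\begin{align}\label{eq:variational}
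2\sqrt{F(\pi,\rho)}=\inf_{Z>0}\big\{\tr\pi Z+\tr\rho Z^{-1}\big\},\qquad
T(\pi,\rho)=\sup_{0<M\le\id}\tr M(\rho-\pi),
\end{align}
the first of which is due to Alberti~\cite{alberti}.

\subsection{Lorenz curves and divergences}

For $u,v\in[0,1]$, the Lorenz curve of $A$~\cite{BG17} and its inverse are
\begin{align}
L_A(u):=\max\{\tr\rho_AQ:\tr\sigma_AQ\le u\},\qquad
\beta_A(v):=\min\{\tr\sigma_AQ:\tr\rho_AQ\ge v\},
\end{align}
where $Q$ ranges over tests. Thus $L_A(u)\ge v$ if and only if $\beta_A(v)\le u$. The function $\beta_A$ is convex, with $\beta_A(0)=0$ and $0<\beta_A(v)\le v$ for $v>0$. Hence it is strictly increasing and $\beta_A(v)/v$ is nondecreasing. The hypothesis testing divergence is $D_h^\eps(A)=-\log\beta_A(1-\eps)$.

Let $U$ be uniform on $(0,1)$ and put $W_A:=D_h^{1-U}(A)=-\log\beta_A(U)$. This random variable has no atoms, and $\Pr[W_A\ge-\log u]=L_A(u)$. For two dichotomies we define the nondecreasing function
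\begin{align}
a_{AB}(v):=L_A\big(\beta_B(v)\big).
\end{align}
If $W_A$ and $W_B$ are independent, then $\int_0^1a_{AB}(v)\dd v=\Pr[W_A\ge W_B]$.

For the examples we need one elementary estimate. Suppose that $\rho_A=|\psi\>\<\psi|$ and that $\sigma_A$ is diagonal with entries $q_i$. A test with $\tr\sigma_AQ\le u$ has $\<i|Q|i\>\le u/q_i$, so the triangle inequality for $\|Q^{1/2}\psi\|$ gives
\begin{align}\label{eq:pure}
\sqrt{L_A(u)}\le\sum_i|\psi_i|\min\big\{1,\sqrt{u/q_i}\big\}.
\end{align}

In Section~\ref{sec:exponent} we use the Petz and sandwiched R\'enyi divergences
\begin{align}
\bar D_\alpha(\rho\|\sigma)=\frac{\log\tr\rho^\alpha\sigma^{1-\alpha}}{\alpha-1},\qquad
\tilde D_\alpha(\rho\|\sigma)=\frac{\log\tr\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha}{\alpha-1},
\end{align}
and their limits $D_{\min}=\bar D_0$ and $D_{\max}=\tilde D_\infty$. For $\alpha>1$, $\tilde D_\alpha$ satisfies data processing and $(\alpha-1)\tilde D_\alpha$ is convex in $\alpha$ (see, e.g.,~\cite[Proposition~2]{LYH}). That section also relies on two known results.

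\begin{proposition}\label{prop:known}
Let $A=(\rho,\sigma)$ be a dichotomy.
\begin{enumerate}
\item[(i)] \emph{(Hoeffding bound; see~\cite[Proposition~2.2]{BST} or~\cite[Proposition~6]{wilde22}.)} For $s>0$ and $u\in(0,1]$ we have $1-L_A(u)\le u^{-s}\,2^{-s\bar D_{1/(1+s)}(A)}$.
\item[(ii)] \emph{(Li, Yao and Hayashi~\cite[Theorem~1]{LYH}.)} Let $r<D_{\max}(A)$ and let $\pi_k$ be states with $\pi_k\le2^{kr}\sigma^{\otimes k}$. Then
\begin{align}
\limsup_{k\to\infty}-\frac1k\log\big(1-F(\pi_k,\rho^{\otimes k})\big)\le K_A(r):=\sup_{s\ge0}s\big(r-\tilde D_{1+s}(A)\big).
\end{align}
\end{enumerate}
\end{proposition}

\section{Conditions for approximate state transformation}\label{sec:conditions}

In this section we bound $F(A\to B)$ and $T(A\to B)$ in terms of the two Lorenz curves. No commutativity is assumed, and the bounds do not involve the dimensions.

\subsection{A consequence of duality}

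In view of~\eqref{eq:variational}, the quantity to control is
\begin{align}
h(Z):=\max\big\{\tr Z\cE(\rho_A):\cE\text{ admissible}\big\}.
\end{align}
This is a semidefinite program, like the transformation problems in~\cite{WW}. We show that each dual feasible point yields a classical pair that dominates $A$. The simultaneous diagonalization used for this is that of Matsumoto's minimal reverse test~\cite{matsumoto13}.

\begin{lemma}\label{lem:dual}
Let $A$ and $B$ be dichotomies, with $B$ on $\mathbb C^d$. Let $Z>0$ and $\omega\ge0$ be operators on $\mathbb C^d$ with $\tr\omega Z^{-1}=1$, and let $\eta>0$. Then there is an orthonormal basis $|1\>,\dots,|d\>$ with the following property. Put $\omega_k=\<k|\omega|k\>$, $\Pi_k=\sum_{l\ge k}|l\>\<l|$ and $w_k=\tr(\omega\Pi_k)/\tr\omega$. If $1\ge u_1\ge\dots\ge u_d\ge0$ and $w_ku_k\le\tr\sigma_B\Pi_k$ for all $k$, then
\begin{align}
\sum_{k=1}^d\omega_kL_A(u_k)\le h(Z)+\eta.
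\end{align}
\end{lemma}

\begin{proof}
Write $\rho=\rho_A^{\mathsf T}$ and $\sigma=\sigma_A^{\mathsf T}$. This pair has the same Lorenz curve as $A$. Representing $\cE$ by its Choi matrix and dualizing gives
\begin{align}
h(Z)=\inf\big\{\tr\Lambda+\tr\sigma_BY:\ \Lambda\otimes\id+\sigma\otimes Y\ge\rho\otimes Z\big\},
\end{align}
with $\Lambda$ and $Y$ Hermitian. There is no duality gap because a large $\Lambda$ is strictly feasible. Choose a strictly feasible point of value at most $h(Z)+\eta$, and set $H=\Lambda\otimes\id+\sigma\otimes Y>0$. The substitution $(\Lambda,Y)\to(\Lambda+y\sigma,Y-y\id)$ changes neither $H$ nor the value. We may therefore assume that $Y=\sum_ky_k|k\>\<k|$ with $0=y_1\le\dots\le y_d$. This defines the basis, and $H>0$ then implies $\Lambda>0$.

The constraint $H\ge\rho\otimes Z$ is equivalent to
\begin{align}
(\rho^{1/2}\otimes\id)H^{-1}(\rho^{1/2}\otimes\id)\le\id\otimes Z^{-1}.
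\end{align}
Applying the positive map $X\mapsto\tr_2[X(\id\otimes\omega)]$ gives $\rho^{1/2}S\rho^{1/2}\le\id$, where $S=\sum_k\omega_k(\Lambda+y_k\sigma)^{-1}>0$. Equivalently, $\rho\le S^{-1}$. Now diagonalize $\sigma^{-1/2}\Lambda\sigma^{-1/2}=\sum_i\kappa_i|e_i\>\<e_i|$ with $\kappa_1\ge\kappa_2\ge\dots>0$. The last inequality becomes
\begin{align}\label{eq:cover}
\rho\le\sum_i\chi(\kappa_i)\,\sigma^{1/2}|e_i\>\<e_i|\sigma^{1/2},\qquad
\chi(\kappa):=\Big(\sum_k\frac{\omega_k}{\kappa+y_k}\Big)^{-1}.
\end{align}

Put $q_i=\<e_i|\sigma|e_i\>$. Let $\kappa(x)$ be the nonincreasing step function on $(0,1]$ that takes the value $\kappa_i$ on an interval of length $q_i$, so that $\int_0^1\kappa(x)\dd x=\tr\Lambda$. For a test $Q$, the numbers $z_i=\<e_i|\sigma^{1/2}Q\sigma^{1/2}|e_i\>$ lie in $[0,q_i]$ and sum to $\tr\sigma Q$. By~\eqref{eq:cover} we have $\tr\rho Q\le\sum_i\chi(\kappa_i)z_i$. Since $\chi$ is positive and increasing, it follows that
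\begin{align}\label{eq:classical}
L_A(u)\le\int_0^u\chi(\kappa(x))\dd x.
\end{align}

Next let $\Omega_0=r_0=0$, and for $k\geq1$ define
\begin{align}
\Omega_k:=\sum_{l\le k}\omega_l,\qquad
r_k:=\sum_{l=2}^k(y_l-y_{l-1})w_l=\frac{\sum_{l=1}^d\omega_l\min\{y_l,y_k\}}{\tr\omega}.
\end{align}
We claim that
\begin{align}\label{eq:jensen}
\Omega_k\,\chi(\kappa)\le\kappa+r_k\qquad\text{for all }\kappa>0.
\end{align}
This is trivial if $\Omega_k=0$. Otherwise let $\bar y=\Omega_k^{-1}\sum_{l\le k}\omega_ly_l\le y_k$. Then $r_k$ is a convex combination of $\bar y$ and $y_k$, so $r_k\ge\bar y$. Dropping the terms with $l>k$ from $1/\chi(\kappa)$ and using Jensen's inequality gives $1/\chi(\kappa)\ge\Omega_k/(\kappa+\bar y)$, which proves~\eqref{eq:jensen}.

Finally, let $k(x)$ be the number of indices $k$ with $u_k\ge x$. By~\eqref{eq:classical} and~\eqref{eq:jensen},
\begin{align}
\sum_k\omega_kL_A(u_k)\le\int_0^1\Omega_{k(x)}\chi(\kappa(x))\dd x
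\le\tr\Lambda+\sum_{l=2}^d(y_l-y_{l-1})w_lu_l.
\end{align}
Since $Y=\sum_{l\ge2}(y_l-y_{l-1})\Pi_l$, the right-hand side is at most $\tr\Lambda+\tr\sigma_BY$.
\end{proof}

\subsection{Bounds in terms of Lorenz curves}

\begin{theorem}[One-shot achievability]\label{th:oneshot}
For any dichotomies $A$ and $B$,
\begin{align}\label{eq:Fbound}
F(A\to B)\ge\int_0^1L_A\Big(\frac{\beta_B(v)}{v}\Big)\dd v\ge\int_0^1a_{AB}(v)\dd v=\Pr[W_A\ge W_B],
\end{align}
where $W_A$ and $W_B$ are independent. Moreover, for every $\lambda>0$,
\begin{align}\label{eq:Tbound}
\int_0^1\frac{a_{AB}(v)}{\lambda+a_{AB}(v)}\dd v\ge1-\lambda\qquad\Longrightarrow\qquad T(A\to B)\le\lambda.
\end{align}
\end{theorem}

\begin{proof}
Given a basis from Lemma~\ref{lem:dual}, write $v_k=\tr\rho_B\Pi_k$, $v_{d+1}=0$ and $p_k=v_k-v_{k+1}=\<k|\rho_B|k\>$. Since $\Pi_k$ is a test, $\beta_B(v_k)\le\tr\sigma_B\Pi_k$.

We start with the fidelity. Denote the first integral in~\eqref{eq:Fbound} by $I$. Fix $Z>0$ and let $z=\tr\rho_BZ^{-1}$. Apply the lemma with $\omega=\rho_B/z$, so that $w_k=v_k$. The choice $u_k=\beta_B(v_k)/v_k$, with $u_k=0$ if $v_k=0$, satisfies its hypotheses. The integrand of $I$ is nondecreasing, and hence
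\begin{align}
I\le\sum_kp_kL_A(u_k)\le z\big(h(Z)+\eta\big).
\end{align}
Letting $\eta\to0$ gives $I\le zh(Z)$. By~\eqref{eq:variational} and Sion's minimax theorem,
\begin{align}
2\sqrt{F(A\to B)}=\inf_{Z>0}\big\{h(Z)+\tr\rho_BZ^{-1}\big\}\ge2\sqrt I.
\end{align}
The second inequality in~\eqref{eq:Fbound} holds because $L_A$ is nondecreasing.

For the trace distance, note that the assumption in~\eqref{eq:Tbound} is equivalent to $\int_0^1(\lambda+a_{AB}(v))^{-1}\dd v\le1$. Fix $0<M\le\id$ and let $z=\tr M\rho_B>0$. Apply the lemma with $Z=M$, $\omega=M\rho_BM/z$ and $u_k=\beta_B(v_k)$. Here $\tr\omega\le1$. With $a_k=a_{AB}(v_k)$ we get $\sum_k\omega_ka_k\le h(M)+\eta$, while the monotonicity of $a_{AB}$ gives $\sum_kp_k/(\lambda+a_k)\le1$. By the Cauchy--Schwarz inequality, $z=\sum_k\<k|M\rho_B|k\>\le\sum_k\sqrt{z\omega_kp_k}$. A second application yields
\begin{align}
z\le\Big(\sum_k\sqrt{\omega_kp_k}\Big)^2\le\sum_k\frac{p_k}{\lambda+a_k}\cdot\sum_k\omega_k(\lambda+a_k)\le\lambda+h(M)+\eta.
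\end{align}
The minimax theorem now gives $T(A\to B)=\sup_M\{\tr M\rho_B-h(M)\}\le\lambda$.
\end{proof}

\section{Rankings of quantum dichotomies}\label{sec:ranking}

Theorem~\ref{th:oneshot} guarantees a good transformation, in either metric, whenever $\int_0^1g(a_{AB}(v))\dd v\ge\tau$ for a suitable concave function $g$ and threshold $\tau$. To obtain a ranking we must show that this condition cannot fail at every step of a cycle.

\subsection{Reduction of cycles}

The next lemma reduces a cycle of $n$ dichotomies to $n$ real numbers.

\begin{lemma}\label{lem:cycle}
Let $n\ge2$ and take indices modulo $n$. Let $A_j$ be dichotomies, let $g_j:[0,1]\to[0,\infty)$ be continuous, concave and nondecreasing, and suppose that
\begin{align}\label{eq:bad}
\int_0^1g_j\big(a_{A_{j+1}A_j}(v)\big)\dd v<\tau_j\qquad\text{for all }j.
\end{align}
Then, after a cyclic shift of the indices, there are $s_1,\dots,s_n\in[0,1]$ such that
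\begin{align}
(1-s_j)\,g_j(s_{j+1})&<\tau_j\qquad\text{for }1\le j\le n-1,\label{eq:chain}\\
(1-s_n)\,g_0(1)+s_n\,g_0(s_1)&<\tau_0.\label{eq:close}
\end{align}
\end{lemma}

\begin{proof}
For probability measures $\mu,\nu$ on $\mathbb R$ define
\begin{align}
G_j(\mu,\nu):=\int g_j\big(\mu([w,\infty))\big)\,\nu(\mathrm dw).
\end{align}
This functional is concave in $\mu$ and linear in $\nu$. If $\mu_j$ is the law of $W_{A_j}$, then~\eqref{eq:bad} reads $G_j(\mu_{j+1},\mu_j)<\tau_j$. We modify the measures in two steps that preserve these strict inequalities.

First we make the supports finite. The measures have no atoms, so we can cut $\mathbb R$ into finitely many intervals, each of mass at most $\delta$ under every $\mu_j$. Collapsing each interval to one of its points changes the argument of $g_j$ by at most $\delta$. For small $\delta$ the inequalities persist, by the uniform continuity of $g_j$.

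Next we treat each $j$ in turn. The probability measures $\nu$ on the support of $\mu_j$ that satisfy $G_j(\mu_{j+1},\nu)=G_j(\mu_{j+1},\mu_j)$ form a polytope. It is cut out of a simplex by one linear equation, so its vertices have at most two atoms. The concave function $G_{j-1}(\cdot,\mu_{j-1})$ attains its minimum over this polytope at a vertex, and we replace $\mu_j$ by that vertex. At the end every $\mu_j$ has at most two atoms.

Shift the indices so that the rightmost of all atoms belongs to $\mu_1$. Let $b$ be the position of the leftmost atom of $\mu_1$ and put $s_j=\mu_j((b,\infty))$. Restricting the integral in $G_j(\mu_{j+1},\mu_j)$ to $w\le b$ gives~\eqref{eq:chain}. At an atom $w$ of $\mu_0=\mu_n$, the value of $\mu_1([w,\infty))$ is $1$ if $w\le b$ and $s_1$ otherwise. Hence $G_0(\mu_1,\mu_0)$ equals the left-hand side of~\eqref{eq:close}.
\end{proof}

\subsection{Finite families}

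For $N\ge2$, the function $\sin((N+3)\theta)+2\sin((N+1)\theta)$ decreases from a positive to a negative value on $[\frac\pi{N+2},\frac\pi{N+1}]$. Let $\theta_N$ be its zero in this interval and define
\begin{align}\label{eq:constants}
f_N:=\frac1{4\cos^2\frac\pi{N+2}},\qquad t_N:=\frac{4\cos^2\theta_N}{1+4\cos^2\theta_N}.
\end{align}
Then $t_2=\frac{\sqrt5-1}2$ and $t_3=\frac1{\sqrt2}$. As $N\to\infty$ we have $f_N\to\frac14$ and $t_N\to\frac45$.

\begin{theorem}[Optimal ranking of $N$ dichotomies]\label{th:N}
Let $N\ge2$.
\begin{enumerate}
\item[(i)] Any $N$ dichotomies can be ordered so that $F(A\to B)\ge f_N$ whenever $A$ precedes $B$.
\item[(ii)] Any $N$ dichotomies can be ordered so that $T(A\to B)\le t_N$ whenever $A$ precedes $B$.
\end{enumerate}
Neither constant can be improved, even for qutrit dichotomies whose first states are pure.
\end{theorem}

\begin{proof}
We treat both parts together, using the following parameters.
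\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|ccccc}
 & $g(y)$ & $\tau$ & $\ell$ & $c$ & $\theta$\\ \hline
(i) & $y$ & $f_N$ & $1$ & $f_N$ & $\pi/(N+2)$\\
(ii) & $y/(t_N+y)$ & $1-t_N$ & $t_N$ & $t_N(1-t_N)$ & $\theta_N$
\end{tabular}
\end{center}
In both cases $c=\ell^2/(4\cos^2\theta)$, and for $x,y\in[0,1]$
\begin{align}\label{eq:equiv}
(1-x)g(y)-\tau\quad\text{has the same sign as}\quad y(\ell-x)-c.
\end{align}
The M\"obius map $m(x)=c/(\ell-x)$ is increasing on $[0,\ell)$, and $m(x)>x$ there because $c>\ell^2/4$. For $0\le j\le N$, its iterates $x_j=m^j(0)$ are given by
\begin{align}
x_j=\frac{\ell\,\sin(j\theta)}{2\cos\theta\,\sin((j+1)\theta)},\qquad
\ell-x_j=\frac{\ell\,\sin((j+2)\theta)}{2\cos\theta\,\sin((j+1)\theta)}.
\end{align}
Since $(N+1)\theta<\pi$, we have $0=x_0<x_1<\dots<x_{N-1}<\ell$. The angle was chosen so that $x_N=1$. In case~(i) this follows from $\sin((N+2)\theta)=0$. In case~(ii) the equation for $\theta_N$ says that $2\cos\theta\sin((N+2)\theta)=-\sin((N+1)\theta)$, and so $x_N=\ell\,(1+\frac1{4\cos^2\theta})=1$.

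\medskip\noindent\emph{Existence of the order.}
For distinct members $A,B$ of the family, draw an arrow from $B$ to $A$ if $\int_0^1g(a_{AB}(v))\dd v<\tau$. Suppose that this directed graph has no cycle. Then we can order the family so that all arrows point forward. If $A$ precedes $B$, there is no arrow from $B$ to $A$, and Theorem~\ref{th:oneshot} gives the claimed bound.

It remains to exclude a cycle of length $n$ with $2\le n\le N$. Given such a cycle, take $s_1,\dots,s_n$ from Lemma~\ref{lem:cycle}. By~\eqref{eq:equiv} we have $g(x_1)=\tau$, so~\eqref{eq:close} implies
\begin{align}\label{eq:lower}
s_1<x_1\qquad\text{and}\qquad s_n>\varphi(s_1),\qquad\text{where }\varphi(s):=\frac{g(1)-\tau}{g(1)-g(s)}.
\end{align}
On the other hand, \eqref{eq:chain} and~\eqref{eq:equiv} give $s_{j+1}<m(s_j)$ whenever $s_j<\ell$. By induction $s_j\le m^{j-1}(s_1)<x_j$ for $j\le n$, and therefore
\begin{align}\label{eq:upper}
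s_n\le m^{n-1}(s_1)\le m^{N-1}(s_1).
\end{align}

We show that $m^{N-1}\le\varphi$ on $[0,x_1]$, so that~\eqref{eq:lower} and~\eqref{eq:upper} are incompatible. Both functions are M\"obius maps that send $x_1$ to $1$. Both send $0$ to $x_{N-1}$, because $(1-x_{N-1})g(1)=\tau$ by~\eqref{eq:equiv}. A M\"obius map with these two values and with its pole at $p>x_1$ equals
\begin{align}
s\mapsto x_{N-1}+(1-x_{N-1})\,\frac s{x_1}\cdot\frac{p-x_1}{p-s},
\end{align}
which for $s\in[0,x_1]$ is nondecreasing in $p$. The pole of $\varphi$ is at $1$. The pole of $m^{N-1}$ is at $m^{-(N-2)}(\ell)$, where $m^{-1}(y)=\ell-c/y$. This point is at most $\ell\le1$, and it exceeds $x_1$ because $\ell>x_{N-1}$. Hence $m^{N-1}\le\varphi$ on $[0,x_1]$, and there is no cycle.

\medskip\noindent\emph{Optimality.}
For small $\delta>0$ and $0\le j\le N-1$, define $A_j=(|\psi_j\>\<\psi_j|,\sigma_j)$ on the span of $|0\>,|1\>,|2\>$ by
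\begin{align}\label{eq:example}
|\psi_j\>=\sqrt{1-x_j}\,|1\>+\sqrt{x_j}\,|2\>,\qquad
\sigma_j=\diag\big(1-\delta^{N-j}-\delta^{2N-j},\ \delta^{N-j},\ \delta^{2N-j}\big),
\end{align}
and put $A_N:=A_0$. In every ordering of this family, some $A_{j+1}$ precedes $A_j$. Let $\pi$ be the image of the first state of $A_{j+1}$ under any admissible channel to $A_j$. Pulling tests back through the channel and using~\eqref{eq:pure}, we find as $\delta\to0$
\begin{align}
\<2|\pi|2\>\le L_{A_{j+1}}(\delta^{2N-j})=o(1),\qquad
\<1|\pi|1\>\le L_{A_{j+1}}(\delta^{N-j})\le x_{j+1}+o(1).
\end{align}
This includes the case $j=N-1$, where the initial state $|1\>$ has weight $\delta^N$ under $\sigma_0$ and $x_N=1$. The compression of $\pi$ to the span of $|1\>$ and $|2\>$ is thus at most $x_{j+1}|1\>\<1|+o(1)\id$, uniformly over the channels.

In case~(i) we obtain $F(A_{j+1}\to A_j)\le(1-x_j)x_{j+1}+o(1)=f_N+o(1)$. In case~(ii), $T(A_{j+1}\to A_j)$ is at least the largest eigenvalue of $|\psi_j\>\<\psi_j|-x_{j+1}|1\>\<1|$, up to $o(1)$. The characteristic equation of this $2\times2$ matrix is $x_{j+1}(\lambda-x_j)=\lambda(1-\lambda)$, and $\lambda=t_N$ solves it. Hence $T(A_{j+1}\to A_j)\ge t_N-o(1)$.
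\end{proof}

\subsection{Ranking by a single number}

The order in Theorem~\ref{th:N} depends on the family. We now ask for one function that ranks all dichotomies.

\begin{theorem}[Optimal single number]\label{th:single}
For any dichotomies $A$ and $B$,
\begin{align}
D_h^{1/2}(A)\ge D_h^{1/2}(B)\quad&\Longrightarrow\quad F(A\to B)\ge\tfrac14,\\
D_h^{3/5}(A)\ge D_h^{3/5}(B)\quad&\Longrightarrow\quad T(A\to B)\le\tfrac45.
\end{align}
Conversely, let $S$ be any real function on qutrit dichotomies and let $\eta>0$. Then there are $A,B$ with $S(A)\ge S(B)$ and $F(A\to B)<\frac14+\eta$. There are also $A,B$ with $S(A)\ge S(B)$ and $T(A\to B)>\frac45-\eta$.
\end{theorem}

\begin{proof}
If $D_h^{1-x}(A)\ge D_h^{1-x}(B)$, then $\beta_A(x)\le\beta_B(x)$, and so $a_{AB}(v)\ge x$ for $v\ge x$. For $x=\frac12$, Eq.~\eqref{eq:Fbound} gives $F(A\to B)\ge\frac14$. For $x=\frac25$ and $\lambda=\frac45$, the integral in~\eqref{eq:Tbound} is at least $\frac35\cdot\frac13=1-\lambda$. For the converse, take $N$ large and order the family~\eqref{eq:example} by nonincreasing $S$.
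\end{proof}

\begin{remark}[Commuting states]\label{rem:classical}
The fidelity bounds remain optimal for commuting states, because the estimates for~\eqref{eq:example} in case~(i) still hold when $\psi_j$ is dephased. The trace distance behaves differently. For commuting dichotomies, $T(A\to B)=\max_u\{L_B(u)-L_A(u)\}$ by~\cite[Theorem~2]{renes}, and this is at most $\frac12$ if $D_h^{1/2}(A)\ge D_h^{1/2}(B)$. The excess of $t_N$ over $\frac12$ is therefore due to coherence.
\end{remark}

\begin{remark}[Additive quantities]
No real function $S$ that is additive under tensor products can guarantee a fixed positive fidelity whenever $S(A)\ge S(B)$. Suppose that it did, and let $D$ be the relative entropy. If $S(B)\ge S(A)$, then $F(B^{\otimes n}\to A^{\otimes n})$ stays bounded away from zero, and the strong converse of~\cite{BST} gives $D(B)\ge D(A)$. Thus $D(A)>D(B)$ implies $S(A)>S(B)$. Now take
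\begin{align}
A=\big(\diag(1-x,x),\,\diag(1-\delta^{2/x},\delta^{2/x})\big),\qquad B=\big(|1\>\<1|,\,\diag(1-\delta,\delta)\big).
\end{align}
For small $\delta$ we have $D(A)\ge2\log\frac1\delta-1>D(B)$. However, $F(A\to B)\le L_A(\delta)\le x+2\delta$, which can be made arbitrarily small.
\end{remark}

\subsection{Comparing two dichotomies}

For $N=2$ we can give the whole trade-off between the two directions. In particular, if a transformation is nearly impossible, then its reverse is nearly perfect.

\begin{theorem}[Approximate comparability]\label{th:two}
Let $A$ and $B$ be dichotomies, and let $T_+$ and $T_-$ be the larger and the smaller of $T(A\to B)$ and $T(B\to A)$. Then
\begin{align}
F(A\to B)+F(B\to A)\ge1\qquad\text{and}\qquad T_++T_-^2\le1.
\end{align}
For each inequality, every pair of values in $[0,1]$ that gives equality is a limit of values attained by qubit dichotomies.
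\end{theorem}

\begin{proof}
The first inequality follows from~\eqref{eq:Fbound}, since $\Pr[W_A\ge W_B]+\Pr[W_B\ge W_A]\ge1$.

Suppose that $T_++T_-^2>1$. Then $T_++T_->1$, and the identity
\begin{align}
(T_+^2+T_-)-(T_++T_-^2)=(T_+-T_-)(T_++T_--1)
\end{align}
shows that $T_+^2+T_->1$ as well. Choose $\lambda_0,\lambda_1\in(0,1)$ slightly below the two errors, so that $\lambda_0^2+\lambda_1\ge1$ and $\lambda_0+\lambda_1^2\ge1$. By~\eqref{eq:Tbound}, Lemma~\ref{lem:cycle} applies with $n=2$, $g_j(y)=y/(\lambda_j+y)$ and $\tau_j=1-\lambda_j$. Our conditions on $\lambda_0,\lambda_1$ are symmetric, so the shift of indices is harmless. Equations~\eqref{eq:close} and~\eqref{eq:chain} give
\begin{align}
s_1<1-\lambda_0,\qquad s_2>\frac{\lambda_0(\lambda_0+s_1)}{1-s_1},\qquad s_2(\lambda_1-s_1)<\lambda_1(1-\lambda_1).
\end{align}
Since $s_1<1-\lambda_0\le\lambda_1$, it follows that the concave function
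\begin{align}
s\mapsto\lambda_0(\lambda_0+s)(\lambda_1-s)-\lambda_1(1-\lambda_1)(1-s)
\end{align}
is negative at $s_1\in[0,1-\lambda_0]$. Its values at the endpoints of this interval are $\lambda_1(\lambda_0^2+\lambda_1-1)\ge0$ and $\lambda_0(\lambda_0+\lambda_1^2-1)\ge0$, a contradiction.

For the last statement, let $|\psi\>=\sqrt{1-x}\,|0\>+\sqrt x\,|1\>$ and
\begin{align}
A=\big(|\psi\>\<\psi|,\,\diag(1-\delta^2,\delta^2)\big),\qquad B=\big(|1\>\<1|,\,\diag(1-\delta,\delta)\big),
\end{align}
and let $\delta\to0$. An admissible channel from $B$ to $A$ satisfies $\delta\,\cE(\rho_B)\le\sigma_A$, so its output tends to $|0\>\<0|$. Hence $F(B\to A)\to1-x$ and $T(B\to A)\to\sqrt x$. In the other direction, dephasing the output does no harm, so the best channel is a test and $F(A\to B)=1-T(A\to B)=L_A(\delta)$. This tends to $x$, by~\eqref{eq:pure} and the test $|1\>\<1|$. Varying $x\in[0,1]$ covers both boundary curves.
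\end{proof}

\section{Error exponents for state transformations}\label{sec:exponent}

When many copies are ranked by the relative entropy, the error decays exponentially, and the exponent was left open in~\cite{BST}. The first bound in~\eqref{eq:Fbound} is strong enough to determine it for a class of non-commuting targets. For $R>0$ define
\begin{align}
\eps_n(R)&:=1-F\big(A^{\otimes n}\to B^{\otimes\lfloor Rn\rfloor}\big),\\
E(R)&:=\sup_{s\ge0}s\big(\bar D_{1/(1+s)}(A)-R\,\tilde D_{1+s}(B)\big).
\end{align}

\begin{theorem}[Error exponent]\label{th:exponent}
For any dichotomies $A$ and $B$ and any $R>0$,
\begin{align}\label{eq:exponent}
\liminf_{n\to\infty}-\frac1n\log\eps_n(R)\ge E(R).
\end{align}
If $\rho_A$ commutes with $\sigma_A$, $\rho_B$ is pure and $D_{\min}(A)<R\,D_{\max}(B)$, then the limit exists and equals $E(R)$.
\end{theorem}

\begin{remark}
If $D_{\min}(A)\ge R\,D_{\max}(B)$, the transformation is possible without error by~\cite[Corollary~3.2]{BST}. When $B$ has the form $(|1\>\<1|,\diag(1-q,q))$, the function $E(R)$ is the quantum Hoeffding exponent. When $A$ has this form, it is the smoothing exponent of~\cite{LYH}, written for the infidelity. We do not claim that~\eqref{eq:exponent} is tight in general.
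\end{remark}

\begin{proof}
Fix $s>0$. Data processing for $\tilde D_{1+s}$ under a test gives $v^{1+s}\beta_B(v)^{-s}\le2^{s\tilde D_{1+s}(B)}$. Together with Proposition~\ref{prop:known}(i), this yields
\begin{align}
1-L_A\Big(\frac{\beta_B(v)}v\Big)\le\frac\zeta v,\qquad\zeta:=2^{-s(\bar D_{1/(1+s)}(A)-\tilde D_{1+s}(B))}.
\end{align}
If $\zeta\le1$, Theorem~\ref{th:oneshot} therefore gives the one-shot bound
\begin{align}
1-F(A\to B)\le\int_0^1\min\{1,\zeta/v\}\dd v=\zeta\Big(1+\ln\frac1\zeta\Big).
\end{align}
Applying it to tensor powers and using additivity proves~\eqref{eq:exponent}.

For the converse, identify $A$ with a pair of distributions $(p,q)$ and put $k=\lfloor Rn\rfloor$. Let $\nu$ be a distribution on the support of $p$, and suppose that $D(\nu\|q)/R<r<D_{\max}(B)$. Choose types on this support that converge to $\nu$. Their type classes have probabilities $P_n=2^{-nD(\nu\|p)+o(n)}$ under $p^{\otimes n}$ and $Q_n=2^{-nD(\nu\|q)+o(n)}$ under $q^{\otimes n}$, and both distributions are uniform on each class.

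Let $\pi_n$ be the image of the uniform state on the class under an optimal channel. Admissibility gives $Q_n\pi_n\le\sigma_B^{\otimes k}$, so $\pi_n\le2^{kr}\sigma_B^{\otimes k}$ for large $n$. The infidelity with a pure state is linear and nonnegative, and hence
\begin{align}
\eps_n(R)\ge P_n\big(1-F(\pi_n,\rho_B^{\otimes k})\big).
\end{align}
The function $K_B$ of Proposition~\ref{prop:known}(ii) is convex and finite below $D_{\max}(B)$, so it is continuous there. Applying that proposition and letting $r$ decrease to $D(\nu\|q)/R$, we obtain
\begin{align}\label{eq:J}
\limsup_{n\to\infty}-\frac1n\log\eps_n(R)\le J(\nu):=\sup_{s\ge0}\big\{D(\nu\|p)+sD(\nu\|q)-Rs\tilde D_{1+s}(B)\big\}.
\end{align}

So far we assumed $D(\nu\|q)<R\,D_{\max}(B)$. If the reverse strict inequality holds, then $J(\nu)=\infty$. In the case of equality, mix $\nu$ with a small amount of $\nu_0$, the distribution $q$ conditioned on the support of $p$, which has $D(\nu_0\|q)=D_{\min}(A)<R\,D_{\max}(B)$. Since $J$ and $D(\cdot\|q)$ are convex and $J(\nu_0)<\infty$, Eq.~\eqref{eq:J} extends to this case. It therefore holds for all $\nu$ on the support of $p$.

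The expression in braces is convex in $\nu$ and concave in $s$. The minimax theorem and the classical identity $\min_\nu\{D(\nu\|p)+sD(\nu\|q)\}=s\bar D_{1/(1+s)}(p\|q)$ give $\min_\nu J(\nu)=E(R)$.
\end{proof}

\section{Application to the resource theory of athermality}\label{sec:app}

Let every second state be the Gibbs state $\gamma$ of a fixed finite-dimensional system. The admissible channels are then the Gibbs-preserving maps. Theorem~\ref{th:two} becomes a quantitative comparison hypothesis for arbitrary states $\rho$ and $\rho'$, including states with coherence between energy levels: the optimal fidelities of $\rho\to\rho'$ and $\rho'\to\rho$ sum to at least one. By Theorem~\ref{th:single}, $D_h^{1/2}(\rho\|\gamma)$ and $D_h^{3/5}(\rho\|\gamma)$ act as single-shot free energies, whose decrease guarantees a transition with fidelity $\frac14$ and with trace distance $\frac45$, respectively.

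The constants of Theorem~\ref{th:N} remain optimal in this setting. Choose a Hamiltonian on $\mathbb C^{3N}$ with Gibbs state $\gamma=\frac1N\bigoplus_j\sigma_j$, where $\sigma_j$ is as in~\eqref{eq:example}, and place $\psi_j$ in the $j$-th block. The factor $\frac1N$ cancels in~\eqref{eq:pure}, so the proof of optimality is unchanged. No other definition of a single-shot free energy can therefore give a better guarantee on all systems.

It matters here that all Gibbs-preserving maps are allowed. Take a nondegenerate Hamiltonian, let $\rho$ be a uniform superposition of $d$ energy eigenstates, and let $\rho'$ be one further eigenstate. A time-translation covariant channel maps $\rho'$ to a state that is diagonal in energy, whose fidelity with $\rho$ is at most $1/d$. By~\eqref{eq:pure}, the fidelity of $\rho\to\rho'$ tends to zero as the energy of $\rho'$ grows. Under covariant Gibbs-preserving maps, and in particular under thermal operations, there is thus no dimension-independent comparability.

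\section{Discussion}\label{sec:discussion}

We have determined how much of the total order on quantum dichotomies survives, in the worst case, when only one copy is available. For the fidelity the answer is the same as for probability distributions, and it is set by the extremal cycles of nontransitive dice. For the trace distance, coherence makes ranking strictly harder.

Several questions remain. The channels in Theorem~\ref{th:oneshot} are obtained by duality, and an explicit construction would be useful. Theorem~\ref{th:exponent} leaves the exact exponent open for general pairs of dichotomies. Finally, one may allow $k$ monotones instead of one number, and require a good transformation only when all of them decrease. For commuting states, the formula in Remark~\ref{rem:classical} shows that $k$ equally spaced hypothesis testing divergences guarantee trace distance $1/(k+1)$. We do not know whether some choice of $k$ monotones guarantees, for all quantum dichotomies, an error that vanishes as $k\to\infty$.

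\end{document}
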